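# Branches of Principal Symmetric Space Approximations

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Principal Components Analysis (PCA) fits data in $E^n$ by a nested sequence of affine subspaces, and this sequence always has $n$ steps. Marsland, McLachlan and Curry [12] extended PCA to Riemannian symmetric spaces by fitting totally geodesic submanifolds. The nested sequence then becomes a rooted tree. Their main theorem describes the tree of the polysphere $(S^2)^n$, and from it one learns three things:

1. every node is a product of copies of $S^2$ and $S^1$;
2. the tree is built from three kinds of step, namely reducing a torus, coupling two spheres, and restricting a sphere to a great circle; and
3. the longest branches have $2n$ steps.

The first two statements have known extensions within the class of symmetric spaces. Rodríguez-Vázquez [13] classified the totally geodesic submanifolds of products of rank one spaces, and Kollross [10, §3] described the maximal ones in reducible symmetric spaces. We show that symmetry is not needed. Statement (2) has a version for *every complete Riemannian manifold*, and statement (1) has one for every product of complete manifolds that contain no flat planes. In particular, the polysphere theorem holds with an arbitrary metric on each sphere. The argument combines Vilms' factorisation of totally geodesic maps [15] with the pattern of Goursat's lemma, as used by Dynkin [4] and Kollross. (Graphs of isometries in nonsymmetric products also appear in Hanson's work on rigidity [5].)

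Our main result concerns (3). The height of the tree is the largest number of nested models that a space can offer, and we determine it *exactly for every Riemannian symmetric space*. For example, the Grassmannian of $k$-planes in $\mathbb R^n$, $1\le k\le n/2$, has height
$$n-1+\lfloor k/2\rfloor .$$
In ranks one and two the height can be extracted from the classifications of Wolf [16] and Klein [8]. In higher rank, the least codimension of a totally geodesic submanifold is known (Berndt and Olmos [2]), as are the maximal submanifolds of the exceptional spaces (Kollross and Rodríguez-Vázquez [11]). To our knowledge the height has not been computed. The closest work is that of Burness, Liebeck and Shalev [3] on chains of subgroups of compact Lie groups, extended to real algebraic groups by Sercombe [14]. We use the results of [3] and adapt its inductive strategy.

Section 2 collects the facts we need about symmetric spaces. Section 3 treats products and Section 4 treats irreducible symmetric spaces. The proofs of the theorems are in the appendices. First we fix the objects to be studied.

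All manifolds are connected and complete. A *totally geodesic submanifold* $N\subset M$ is a totally geodesic isometric immersion $N\to M$, considered up to coverings, so we may pass to universal covers whenever convenient. It is *proper* if $\dim N<\dim M$. It is *maximal* if it is proper and does not factor through a totally geodesic submanifold of intermediate dimension.

**Definition 1.** A *chain* of length $t$ is a sequence $M=N_0\supset N_1\supset\dots\supset N_t$ in which each $N_j$ is a proper totally geodesic submanifold of $N_{j-1}$ and $N_t$ is a point. It is a *branch* if each $N_j$ is maximal in $N_{j-1}$. The *height* $\operatorname{ht}(M)$ is the greatest length of a chain, or equivalently of a branch.

**Definition 2** ([12]). Let $X=(x_i)$ be a finite data set in a symmetric space $M$. The tree $\mathcal{PSSA}(X,M)$ has root $M$. The children of a node $N=G/H$ are the proper totally geodesic submanifolds $N'\subset N$ for which $g\mapsto\sum_i d(x_i,gN')^2$ has a local minimum at the identity of $G$.

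Every edge of this tree is a composite of maximal inclusions, so it is these that we describe.

## 2 Symmetric spaces

For background see [6, 9]. Let $M=G/H$ be a Riemannian symmetric space with canonical decomposition $\mathfrak g=\mathfrak h+\mathfrak m$ and involution $\sigma$. Totally geodesic submanifolds through the origin correspond to Lie triple systems $\mathfrak n\subset\mathfrak m$. Hence $\operatorname{ht}(M)$ is the greatest length of a chain of such systems, and we also write it as $\operatorname{ht}(\mathfrak m)$. Dual spaces have the same height. We therefore label an irreducible space by the simple Lie algebra $\mathfrak g$ of its noncompact version.

In the noncompact version, a Lie triple system $\mathfrak n$ generates the subalgebra
$$\mathfrak l=[\mathfrak n,\mathfrak n]+\mathfrak n .$$
This is the direct sum of a centre $\mathbb R^z\subset\mathfrak m$ and noncompact simple ideals. Its compact dual $\mathfrak l^*=[\mathfrak n,\mathfrak n]+i\mathfrak n$ is a subalgebra of $\mathfrak g^*=\mathfrak h+i\mathfrak m$. We write $r(\mathfrak l)$ for the rank of the submanifold and $\rho(\mathfrak l)$ for the rank of $\mathfrak l^*$. Then $r(\mathfrak l)\le r(\mathfrak g)$ and $\rho(\mathfrak l)\le\rho(\mathfrak g)$.

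For a compact connected Lie group with Lie algebra $\mathfrak u$, let $\lambda(\mathfrak u)$ be the greatest length of a chain of closed connected subgroups.

**Theorem 1** (Burness, Liebeck and Shalev [3, Theorems 1 and 2]). *The function $\lambda$ is additive over direct sums, $\lambda(\mathbb R)=1$, and*
$$\lambda(\mathfrak{su}(n))=2n-2,\qquad \lambda(\mathfrak{sp}(n))=3n-1,\qquad \lambda(\mathfrak{so}(n))=n+\lfloor n/4\rfloor-1 .$$
*Its values on $G_2,F_4,E_6,E_7,E_8$ are $5,11,13,17,20$. In particular, $\lambda\le 3k-1$ on a simple algebra of rank $k$.*

For compact Lie algebras we have
$$\mathfrak u'\subsetneq\mathfrak u\quad\Longrightarrow\quad\lambda(\mathfrak u')<\lambda(\mathfrak u).\tag{1}$$
This is clear if $\mathfrak u'$ generates a closed subgroup. Otherwise the closure has the same derived algebra and a larger centre, and (1) again follows.

## 3 Products

### 3.1 Arbitrary factors

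A *homothety* is a diffeomorphism that multiplies the metric by a positive constant.

**Theorem 2.** *Let $M$ be a complete simply connected Riemannian manifold with de Rham decomposition $M_0\times M_1\times\dots\times M_n$, where $M_0$ is Euclidean. The maximal totally geodesic submanifolds of $M$ are exactly those obtained by one of the following operations, all other factors being left unchanged:*

1. *replace $M_0$ by an affine hyperplane;*
2. *replace $M_i\times M_j$, $1\le i<j$, by the graph of a homothety $M_i\to M_j$;*
3. *replace $M_i$, $i\ge1$, by a maximal totally geodesic submanifold of $M_i$.*

**Corollary 1.** $\operatorname{ht}(M)=\dim M_0+\sum_{i\ge1}\operatorname{ht}(M_i)$. *Hence the height is additive over all Riemannian products.*

*Proof.* Call the right-hand side $s(M)$. Reducing one factor at a time gives $\operatorname{ht}(M)\ge s(M)$. By induction on dimension, $\operatorname{ht}=s$ on all proper totally geodesic submanifolds. Each operation in Theorem 2 therefore gives a submanifold of height at most $s(M)-1$. ∎

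### 3.2 Factors without flat planes

A *flat plane* is a totally geodesic submanifold covered by $E^2$. There are none in a nonflat surface, or in a manifold of positive or negative curvature.

**Theorem 3.** *Let $M_1,\dots,M_n$ be complete Riemannian manifolds of positive dimension that contain no flat planes. The totally geodesic submanifolds of $M_1\times\dots\times M_n$ are exactly the maps*
$$\mathbb R^m\times N_1\times\dots\times N_k\to M_1\times\dots\times M_n,\qquad (y_0,\dots,y_k)\mapsto(x_1,\dots,x_n),$$
*with the induced metric, of the following form. The $N_a$ are complete, simply connected, irreducible and nonflat. There is a partition $\{1,\dots,n\}=I_0\sqcup\dots\sqcup I_k$, in which only $I_0$ may be empty, such that:*

1. *for $i\in I_0$, $x_i=\gamma_i(\alpha_i(y_0))$, where $\gamma_i$ is a unit speed geodesic of $M_i$ and the linear forms $\alpha_i$ span $(\mathbb R^m)^*$;*
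2. *for $i\in I_a$, $a\ge1$, $x_i=\psi_i(y_a)$, where $\psi_i\colon N_a\to M_i$ is a totally geodesic immersion that is isometric up to a constant factor.*

**Corollary 2.** *Give each factor of $(S^2)^n$ an arbitrary smooth metric. Every compact embedded totally geodesic submanifold is diffeomorphic to some $(S^2)^k\times(S^1)^m$. Every step of a branch reduces the flat factor by one dimension, couples two homothetic spheres, or replaces a sphere by a geodesic.*

*Proof.* In Theorem 3 each $\psi_i$ is now a covering of $S^2$, hence a diffeomorphism. The second assertion follows from Theorem 2.

A compact embedded submanifold is accordingly a product $F\times(S^2)^k$, with $F$ compact and covered by $\mathbb R^m$. A deck transformation $\tau$ preserves each $\gamma_i\circ\alpha_i$, and hence $d\alpha_i^2$, so $\alpha_i\circ\tau=\pm\alpha_i+c_i$. If $\alpha_i\ne0$, the minus sign would give $\gamma_i(c_i-t)=\gamma_i(t)$ and so $\gamma_i'(c_i/2)=0$. Thus $\tau$ is a translation and $F$ is a torus. ∎

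For round metrics this is the main theorem of [12].

## 4 Irreducible symmetric spaces

By Corollary 1, the height of any symmetric space is determined by the heights of its irreducible factors. Below, $1\le p\le q$, and $[P]$ is $1$ if the statement $P$ holds and $0$ otherwise. For $\mathbb F=\mathbb R,\mathbb C,\mathbb H$ we put $d=\dim_{\mathbb R}\mathbb F$.

**Theorem 4.** *The heights of the irreducible Riemannian symmetric spaces are given in Tables 1 and 2. Moreover, every symmetric space has a longest branch that passes through a maximal flat.*

**Table 1.** Classical spaces.

| compact version | $\mathfrak g$ | height |
|---|---|---|
| $p$-planes in $\mathbb R^{p+q}$ | $\mathfrak{so}(p,q)$ | $p+q+\lfloor p/2\rfloor-1$ |
| $p$-planes in $\mathbb C^{p+q}$ | $\mathfrak{su}(p,q)$ | $2p+q+\lfloor p/2\rfloor-1$ |
| $p$-planes in $\mathbb H^{p+q}$ | $\mathfrak{sp}(p,q)$ | $4p+q-1$ |
| $SU(n)/SO(n)$, $SU(n)$, $SU(2n)/Sp(n)$ | $\mathfrak{sl}_n(\mathbb F)$ | $2n-2+(d-1)\lfloor n/2\rfloor$ |
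| $Sp(n)/U(n)$ | $\mathfrak{sp}_n(\mathbb R)$ | $3n-1$ |
| $Sp(n)$ | $\mathfrak{sp}_n(\mathbb C)$ | $4n-1$ |
| $SO(2n)/U(n)$ | $\mathfrak{so}^*(2n)$ | $2n+\lfloor n/4\rfloor-1-[4\nmid n]$ |
| $SO(n)$ | $\mathfrak{so}_n(\mathbb C)$ | $n+3\lfloor n/4\rfloor-1+[n\equiv3 \bmod 4]$ |

**Table 2.** Exceptional spaces, in Cartan's notation. In addition, the groups $G_2,F_4,E_6,E_7,E_8$ have heights $7,15,17,24,28$.

| | G | FI | FII | EI | EII | EIII | EIV | EV | EVI | EVII | EVIII | EIX |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $r$ | 2 | 4 | 1 | 6 | 4 | 2 | 2 | 7 | 4 | 3 | 8 | 4 |
| $\rho$ | 2 | 4 | 4 | 6 | 6 | 6 | 6 | 7 | 7 | 7 | 8 | 8 |
| height | 5 | 11 | 9 | 13 | 12 | 11 | 11 | 17 | 14 | 15 | 20 | 18 |

**Example 1.** The nested Grassmannians $G(k,n)\supset G(k,n-1)\supset\cdots$ used in [12] form a chain of length $n-k$. For $4$-planes in $\mathbb R^8$ this is $4$, whereas the height is $9$. A longest branch first passes to $G(2,4)\times G(2,4)$, which is covered by $(S^2)^4$, and then takes eight steps inside this polysphere.

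The height is attained whatever the data.

**Corollary 3.** *If $M$ is a compact symmetric space, then $\mathcal{PSSA}(X,M)$ has height $\operatorname{ht}(M)$ for every data set $X$, even if only compact embedded submanifolds are admitted as nodes.*

*Proof.* Take a longest branch through a maximal flat $A$. This is a torus, and we may continue below it by closed subtori. A member above $A$ has the form $H'\cdot A$, where $H'$ is the connected group with Lie algebra $[\mathfrak n,\mathfrak n]$. This group is compact, being the identity component of the fixed group of an involution of a compact semisimple group. So all members are compact orbits.

Now translate $N_1$, together with the rest of the branch, to a position minimising the distance to $X$. Such a position exists by compactness. Do the same for $N_2$ inside the translated $N_1$, and so on. The result is a path of length $\operatorname{ht}(M)$ in the tree, and no path can be longer. ∎

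When the restricted root system is reduced, the tables condense to one formula. Recall that roots $\alpha,\beta$ are *strongly orthogonal* if $\alpha\pm\beta$ are neither roots nor zero.

**Corollary 4.** *Let $M$ be irreducible, with reduced restricted root system $\Sigma$ and multiplicities $m_\alpha$. Let $\mathfrak u_\Sigma$ be the compact simple algebra with root system $\Sigma$. Then*
$$\operatorname{ht}(M)=\lambda(\mathfrak u_\Sigma)+\max_{\Omega}\sum_{\alpha\in\Omega}(m_\alpha-1),$$
*where $\Omega$ runs over the sets of pairwise strongly orthogonal roots.*

*Proof.* We evaluate the maximum.

- It is $0$ for split $\mathfrak g$.
- For groups it is the largest size of $\Omega$. This is $\lfloor n/2\rfloor$ in type $A_{n-1}$, $2\lfloor k/2\rfloor$ in type $D_k$, $4$ in type $E_6$, and the rank otherwise.
- In types $B_p$ and $F_4$, $\Omega$ contains at most one short root. This gives $q-p-1$ for $\mathfrak{so}(p,q)$ with $q>p$, and $1,3,7$ for EII, EVI, EIX.
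- In types $A$ and $C$, roots are strongly orthogonal exactly when they involve disjoint sets of coordinates. This gives $3\lfloor n/2\rfloor$ for $\mathfrak{sl}_n(\mathbb H)$, $7$ for EIV and EVII, and $\lfloor p/2\rfloor$, $3\lfloor p/2\rfloor$, $2p$ for $\mathfrak{su}(p,p)$, $\mathfrak{so}^*(4p)$, $\mathfrak{sp}(p,p)$.

Adding $\lambda(\mathfrak u_\Sigma)$ gives the tabulated value in each case. ∎

We can also say when the tree behaves as it does in PCA. The analogue for groups is [3, Theorem 8].

**Corollary 5.** *All branches of a compact symmetric space have the same length if and only if its universal cover is $E^m\times M'$, where $M'$ is a point, a sphere or a complex projective space.*

This is proved at the end of Appendix B.

## A Proofs for products

A map $\phi$ is *affine* if $\nabla d\phi=0$. The components of a totally geodesic immersion into a product are affine. The following lemma is a form of Vilms' factorisation [15].

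**Lemma 1.** *Let $N=N_0\times N_1\times\dots\times N_k$ be the de Rham decomposition of a complete simply connected manifold, and let $\phi\colon N\to(M,g)$ be affine. Then there are a linear subspace $E\subset N_0$ and a set $J\subset\{1,\dots,k\}$ such that $\phi$ is the projection onto*
$$Q=(N_0/E)\times\prod_{a\in J}N_a$$
*followed by a totally geodesic immersion $Q\to M$. The induced metric on $Q$ is the product of a Euclidean metric and constant multiples of the metrics of the $N_a$. In particular it is complete.*

*Proof.* The tensor $\phi^*g$ is parallel, so it is represented by a self-adjoint operator commuting with the holonomy group. This group is the product of the holonomy groups of the factors. The modules $TN_a$, $a\ge1$, are therefore irreducible, nontrivial and pairwise inequivalent. Hence $\phi^*g=b+\sum_a c_ag_a$, where $b$ is a constant positive semidefinite form on $N_0$, $g_a$ is the metric of $N_a$, and the $c_a\ge0$ are constants.

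Put $E=\ker b$ and $J=\{a:c_a>0\}$. Then $\ker d\phi$ is the tangent bundle of the fibres of $N\to Q$. These fibres are connected, so $\phi$ descends to an affine immersion of $Q$. ∎

**Proof of Theorem 2.** Let $N=N_0\times\dots\times N_k$ be maximal in $M$. Apply Lemma 1 to each projection $N\to M_i$, obtaining totally geodesic submanifolds $Q_i\subset M_i$.

Suppose that some $Q_i$ is proper. Then $N$ factors through $Q_i\times\prod_{l\ne i}M_l$. By maximality $N$ equals this product, and $Q_i$ is maximal in $M_i$. This is operation 1 or 3.

Otherwise each $Q_i\to M_i$ is a local isometry of complete simply connected manifolds, hence an isometry. Then $Q_0$ is a quotient of $N_0$. For $i\ge1$, $Q_i$ is a single factor $N_{a(i)}$ with $a(i)\ge1$, mapped to $M_i$ by a homothety $\psi_i$. If $i\mapsto a(i)$ were injective, we would have $\dim N\ge\dim M$. So $a(i)=a(j)$ for some $i<j$. Then $N$ factors through the submanifold obtained by operation 2 from $\psi_j\psi_i^{-1}$, and equals it by maximality.

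Conversely, let $N$ arise from one of the operations, and choose a maximal $N'\supset N$. By the first part, $N'$ also arises from one of them. If $N$ leaves $M_l$ unchanged, then $TM_l\subset TN\subset TN'$, so $N'$ leaves $M_l$ unchanged too. In cases 1 and 3, $N'$ thus modifies the same single factor, and maximality in that factor gives $N'=N$. In case 2, $N$ projects onto every factor, so $N'$ must be a coupling of the same two factors. The dimensions agree, and again $N'=N$. ∎

**Proof of Theorem 3.** Apply Lemma 1 to the projections of the universal cover of the submanifold. A product of two manifolds of positive dimension contains a flat plane, namely a product of geodesics. Each $Q_i$ is therefore a point, a line, or a single factor $N_a$. Put $i$ in $I_0$ in the first two cases and in $I_a$ in the third. Since the map is an immersion, the $\alpha_i$ span and the $I_a$, $a\ge1$, are nonempty.

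Conversely, each map in the statement is an affine immersion with complete induced metric. ∎

## B Proofs for irreducible spaces

For a noncompact simple algebra $\mathfrak g$, let $f(\mathfrak g)$ be the value in Table 1 or 2. The values agree under the low-dimensional isomorphisms. Extend $f$ additively, with $f(\mathbb R)=1$ for a line in $\mathfrak m$ and $f=0$ on compact ideals. The formulas of Table 1 then remain valid for the nonsimple members of each family, such as $\mathfrak{so}(1,1)$, $\mathfrak{so}(2,2)$, $\mathfrak{so}^*(2)$, $\mathfrak{so}^*(4)$, $\mathfrak{so}_2(\mathbb C)$ and $\mathfrak{so}_4(\mathbb C)$. We must show that $\operatorname{ht}=f$. Four lemmas prepare the induction.

**Lemma 2.** *For a compact Lie algebra $\mathfrak u$, let $\nu(\mathfrak u)=\dim\ker(w_0+1)$, where $w_0$ is the longest Weyl group element acting on a Cartan subalgebra. If $\mathfrak u'\subset\mathfrak u$, then $\nu(\mathfrak u')\le\nu(\mathfrak u)$. Moreover $f(\mathfrak u_{\mathbb C})=\lambda(\mathfrak u)+\nu(\mathfrak u)$.*

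*Proof.* A dominant vector $x$ is conjugate to $-x$ exactly when $w_0x=-x$. So the vectors of a Cartan subalgebra that are conjugate to their negatives form a finite union of Weyl translates of $\ker(w_0+1)$. Hence $\nu$ is the largest dimension of an abelian subalgebra all of whose elements are conjugate to their negatives. This quantity is monotone.

Also, $\nu$ is additive and vanishes on the centre. It equals $\lfloor n/2\rfloor$ on $A_{n-1}$, $2\lfloor k/2\rfloor$ on $D_k$, $4$ on $E_6$, and the rank on the other simple types. The formula for $f$ now follows from Theorem 1 and the tables. ∎

Define the *excess* $e=f-2\rho$. It is additive, and $e(\mathbb R)=-1$. A complex simple algebra of complex rank $k$ has $f\le4k-1$ and $\rho=2k$, so its excess is negative. The excesses of the exceptional real forms are read from Table 2, and the others are as follows.

| $\mathfrak g$ | $r$ | $e$ |
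|---|---|---|
| $\mathfrak{so}(p,q)$ | $p$ | $\lfloor p/2\rfloor-[p+q\text{ even}]$ |
| $\mathfrak{su}(p,q)$ | $p$ | $1+\lfloor p/2\rfloor-q$ |
| $\mathfrak{sp}(p,q)$ | $p$ | $2p-q-1$ |
| $\mathfrak{sl}_n(\mathbb R)$ | $n-1$ | $0$ |
| $\mathfrak{sl}_n(\mathbb H)$ | $n-1$ | $3\lfloor n/2\rfloor-2n$ |
| $\mathfrak{sp}_n(\mathbb R)$ | $n$ | $n-1$ |
| $\mathfrak{so}^*(2n)$ | $\lfloor n/2\rfloor$ | $\lfloor n/4\rfloor-1-[4\nmid n]$ |

The *type* of a real algebra, and the term *simply laced*, will refer to its complexification.

**Lemma 3.** *Let $\mathfrak l$ be generated by a Lie triple system.*

*(a) $f(\mathfrak l)\le\lambda(\mathfrak l^*)$, with equality if $\mathfrak l$ is split.*

*(b) $e(\mathfrak l)\le r(\mathfrak l)$, strictly unless $\mathfrak l$ is a sum of copies of* FII.

*(c) If $\mathfrak l$ is simple with $r\le4$ and $e>0$, then it is one of the following: $\mathfrak{so}(2,q)$ or $\mathfrak{so}(3,q)$ of type $B$; $\mathfrak{so}(4,q)$; $\mathfrak{sp}_3(\mathbb R)$; $\mathfrak{sp}_4(\mathbb R)$; $\mathfrak{sp}(p,q)$ with $p+q\ge4$; $\mathfrak{so}^*(16)$;* G, FI, FII, EVII, EIX. *Apart from* EIX, *the simply laced ones have $e=1$. They all have $r=4$, except for* EVII.

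*Proof.* It suffices to treat simple algebras. Parts (b) and (c) are read from the tables. For (a), compare with Theorem 1. Use $e\le0$ in type $A$, $\lfloor p/2\rfloor\le\lfloor(p+q)/4\rfloor$ for $\mathfrak{so}(p,q)$, $4p+q\le3(p+q)$ for $\mathfrak{sp}(p,q)$, and $\nu\le\lambda$ for complex algebras. The remaining cases are immediate. ∎

**Lemma 4.** *Every noncompact simple $\mathfrak g$ has a $\sigma$-stable subalgebra $\mathfrak s$ with $r(\mathfrak s)=r(\mathfrak g)$ and $f(\mathfrak s)=f(\mathfrak g)-1$.*

*Proof.* Write $\mathfrak g(p,q)$ for any of $\mathfrak{so}(p,q)$, $\mathfrak{su}(p,q)$, $\mathfrak{sp}(p,q)$. Up to isomorphism, every classical simple algebra occurs in the following list, in which $\mathfrak s$ is block diagonal.

| $\mathfrak g$ | $\mathfrak s$ |
|---|---|
| $\mathfrak g(p,q)$, $q>p$ | $\mathfrak g(p,q-1)$ |
| $\mathfrak{so}(p,p)$, $\mathfrak{su}(p,p)$, $p\ge3$ | $\mathfrak g(2,2)+\mathfrak g(p-2,p-2)$ |
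| $\mathfrak{sp}(p,p)$, $p\ge2$ | $\mathfrak{sp}(1,1)+\mathfrak{sp}(p-1,p-1)$ |
| $\mathfrak{sl}_n(\mathbb F)$, $n\ge3$ | $\mathfrak{sl}_2(\mathbb F)+\mathfrak{sl}_{n-2}(\mathbb F)+\mathbb R$ |
| $\mathfrak{sp}_n$ over $\mathbb R$ or $\mathbb C$, $n\ge2$ | $\mathfrak{sp}_1+\mathfrak{sp}_{n-1}$ |
| $\mathfrak{so}^*(2n)$, $n\ge5$ | $\mathfrak{so}^*(8)+\mathfrak{so}^*(2n-8)$ |
| $\mathfrak{so}_n(\mathbb C)$, $n\ge5$ | $\mathfrak{so}_4(\mathbb C)+\mathfrak{so}_{n-4}(\mathbb C)$ |

For the exceptional algebras we use the following symmetric subalgebras from Berger's list [1], with compact ideals omitted. They may be taken $\sigma$-stable, since every involution commutes with a Cartan involution.

| $\mathfrak g$ | $\mathfrak s$ | $\mathfrak g$ | $\mathfrak s$ |
|---|---|---|---|
| G | $\mathfrak{so}(2,2)$ | EIV | $\mathfrak{so}(1,9)+\mathbb R$ |
| FI | $\mathfrak{so}(4,5)$ | EV | $\mathfrak{so}(6,6)+\mathfrak{sl}_2(\mathbb R)$ |
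| FII | $\mathfrak{so}(1,8)$ | EVI | $\mathfrak{so}(4,8)$ |
| EI | $\mathfrak{sl}_6(\mathbb R)+\mathfrak{sl}_2(\mathbb R)$ | EVII | $\mathfrak{so}(2,10)+\mathfrak{sl}_2(\mathbb R)$ |
| EII | $\mathfrak{so}(4,6)$ | EVIII | $\mathfrak{so}(8,8)$ |
| EIII | $\mathfrak{so}(2,8)$ | EIX | $\mathfrak{so}(4,12)$ |

For the five complex exceptional algebras, complexify the pairs for G, FI, EI, EV and EVIII. In every case the two equalities follow by substitution. ∎

**Lemma 5.** *Let a compact semisimple algebra $\mathfrak u\ne0$ act faithfully and irreducibly on $W=\mathbb C^w$, and suppose that $\mathfrak u_{\mathbb C}$ is none of $\mathfrak{sl}(W)$, $\mathfrak{so}(W)$, $\mathfrak{sp}(W)$. Then $\lambda(\mathfrak u)\le w$. If $W$ is self-dual, then*
$$\lambda(\mathfrak u)\le\tfrac34w+1,\qquad \operatorname{rank}\mathfrak u\le\tfrac14w+1 .$$

*Proof.* Suppose that $\mathfrak u$ is not simple. Then $\mathfrak u=\mathfrak u_1+\mathfrak u_2$ and $W=\mathbb C^a\otimes\mathbb C^b$ with $a,b\ge2$, so $a+b\le w/2+2$. By (1), $\lambda(\mathfrak u)\le2a+2b-4\le w$. If $W$ is self-dual, then so are both factors, and $\operatorname{rank}\mathfrak u\le(a+b)/2\le w/4+1$. Theorem 1 gives $\lambda(\mathfrak u)\le3\operatorname{rank}\mathfrak u-2\le3w/4+1$.

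For simple $\mathfrak u$, the least possible $w$ is as follows [3, Lemmas 3.5 and 3.6]:

- for $\mathfrak{su}(k)$: $4,6,10$ if $k=2,3,4$, and $\binom k2$ if $k\ge5$;
- for $\mathfrak{sp}(k)$: $10$ if $k=2$, and $\binom{2k}2-1$ if $k\ge3$;
- for $\mathfrak{so}(k)$, $k\ge7$: $2^{\lfloor(k-1)/2\rfloor}$ if $k\le14$ and $k\ne8$, and $\binom k2$ otherwise;
- for $G_2,F_4,E_6,E_7,E_8$: $7,26,27,56,248$.

Substitution gives $\lambda\le3w/4+1\le w$ in all cases. It also gives the rank bound, except for $\mathfrak{su}(5)$ and $\mathfrak{su}(6)$. Their smallest nontrivial self-dual irreducible modules have dimensions $24$ and $20$, which suffices. ∎

**Proof of Theorem 4.** Apply Lemma 4 to one irreducible factor at a time until a maximal flat is reached, and then reduce the flat. This gives a chain of length $f$ through a maximal flat. It remains to prove $\operatorname{ht}\le f$.

We use induction on $\dim\mathfrak m$. By Corollary 1 we may assume that $\mathfrak g$ is simple. Let $0\ne\mathfrak n\subsetneq\mathfrak m$ be a Lie triple system, generating $\mathfrak l$. By induction $\operatorname{ht}(\mathfrak n)=f(\mathfrak l)$, so we must show that
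$$f(\mathfrak l)<f(\mathfrak g).\tag{2}$$
Since height is monotone, we are free to enlarge $\mathfrak n$ to any proper Lie triple system containing it.

*Step 1: split algebras.* Lemma 3(a) and (1) give $f(\mathfrak l)\le\lambda(\mathfrak l^*)<\lambda(\mathfrak g^*)=f(\mathfrak g)$.

*Step 2: complex algebras.* Let $\mathfrak g=\mathfrak u_{\mathbb C}$ and $\mathfrak m=i\mathfrak u$. We use the dichotomy between subgroups and real forms found in [7] and [11, Lemma 2.8]. Consider the subalgebra $\mathfrak u'=[\mathfrak n,\mathfrak n]+i\mathfrak n$ of $\mathfrak u$, formed using the complex structure of $\mathfrak g$.

If $\mathfrak u'\ne\mathfrak u$, enlarge $\mathfrak n$ to $i\mathfrak u'$. Then (2) follows from (1) and Lemma 2. If $\mathfrak u'=\mathfrak u$, then $\mathfrak l+i\mathfrak l=\mathfrak g$, and the proper ideal $\mathfrak l\cap i\mathfrak l$ is zero. So $\mathfrak l$ is a real form of $\mathfrak g$, and $f(\mathfrak l)\le\lambda(\mathfrak u)<\lambda(\mathfrak u)+\nu(\mathfrak u)$.

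*Step 3: rank one,* EIII *and* EIV. By Wolf [16] and Klein [8], the maximal totally geodesic submanifolds of the compact versions are, up to coverings, as follows ($n\ge2$).

| space | $f$ | maximal submanifolds | their values of $f$ |
|---|---|---|---|
| $S^n$ | $n$ | $S^{n-1}$ | $n-1$ |
| $\mathbb CP^n$ | $n+1$ | $\mathbb CP^{n-1}$, $\mathbb RP^n$ | $n,\ n$ |
| $\mathbb HP^n$ | $n+3$ | $\mathbb HP^{n-1}$, $\mathbb CP^n$ | $n+2,\ n+1$ |
| $\mathbb OP^2$ | 9 | $S^8$, $\mathbb HP^2$ | 8, 5 |
| EIII | 11 | $\mathbb OP^2$, $\mathbb CP^5\times\mathbb CP^1$, $SO(10)/U(5)$, the Grassmannians of 2-planes in $\mathbb R^{10},\mathbb C^6,\mathbb H^4$ | 9, 8, 9, 10, 8, 9 |
| EIV | 11 | $\mathbb OP^2$, $\mathbb HP^3$, $SU(6)/Sp(3)$, $S^9\times S^1$ | 9, 6, 7, 10 |

Thus (2) holds for these spaces.

*Step 4: the remaining classical algebras.* These are $\mathfrak{sl}_n(\mathbb H)$ with $n\ge3$, $\mathfrak g(p,q)$ with $p\ge2$ and $n=p+q$, and $\mathfrak{so}^*(2n)$ with $n\ge5$.

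Let $V=\mathbb F^n$ be the natural module. For $\mathfrak{sl}_n(\mathbb H)$, $\mathfrak m$ consists of the traceless self-adjoint operators. In the other cases it consists of the self-adjoint operators anticommuting with a fixed unitary operator $S$. Here $S=\operatorname{diag}(-I_p,I_q)$ for $\mathfrak g(p,q)$, and $S=iI_n$ on $\mathbb H^n$ for $\mathfrak{so}^*(2n)$.

Let $\mathcal C$ be the algebra of $\mathbb F$-linear operators commuting with $\mathfrak n$. It is stable under adjoints and under conjugation by $S$. Only scalars commute with all of $\mathfrak m$. We may therefore enlarge $\mathfrak n$ to the centraliser in $\mathfrak m$ of any nonscalar element of $\mathcal C$. There are three cases.

*(i) $\mathcal C$ contains a nonscalar self-adjoint operator $A$.* For $\mathfrak{sl}_n(\mathbb H)$, a spectral projection of $A$ places $\mathfrak l$ in $\mathfrak{sl}_a(\mathbb H)+\mathfrak{sl}_b(\mathbb H)+\mathbb R$ with $a+b=n$. This has
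$$f=2n-3+3\lfloor a/2\rfloor+3\lfloor b/2\rfloor<f(\mathfrak g).$$

In the other cases write $A=A_++A_-$, where $A_\pm\in\mathcal C$ commute and anticommute with $S$ respectively. If $A_+$ or $A_-^2$ is nonscalar, then $V$ splits into two nonzero orthogonal summands invariant under $\mathfrak n$ and $S$. So $\mathfrak l$ lies in a sum $\mathfrak g_1+\mathfrak g_2$ of two algebras of the same family as $\mathfrak g$. Put
$$F(p,q)=p+q+c(\min(p,q)),$$
where $c(t)=\lfloor t/2\rfloor,\ t+\lfloor t/2\rfloor,\ 3t$ for $\mathbb F=\mathbb R,\mathbb C,\mathbb H$. For $\mathfrak{so}^*(2n)$ put $F(n)=2n+\lfloor n/4\rfloor-[4\nmid n]$. These functions are superadditive. We have $f(\mathfrak g)=F(\mathfrak g)-1$, and $f(\mathfrak g_i)\le F(\mathfrak g_i)-1$ even when $\mathfrak g_i$ is compact. Hence $f(\mathfrak g_1+\mathfrak g_2)\le f(\mathfrak g)-1$.

Otherwise $A_-^2$ is a positive scalar, and $S$ exchanges the two eigenspaces of $A_-$. Both have dimension $m=n/2$, and $p=q=m$ if $\mathfrak g=\mathfrak g(p,q)$. Restriction to one eigenspace identifies the centraliser of $A_-$ in $\mathfrak m$ with the self-adjoint operators on $\mathbb F^m$. Its height is $2m-1+(d-1)\lfloor m/2\rfloor$. This is less than $f(\mathfrak g)$ by $\lfloor m/2\rfloor$, $m$, $3\lceil m/2\rceil$ and $m$ for $\mathfrak{so}(m,m)$, $\mathfrak{su}(m,m)$, $\mathfrak{sp}(m,m)$ and $\mathfrak{so}^*(4m)$ respectively.

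*(ii) Case (i) fails, but $\mathcal C$ is larger than the centre of $\mathbb F$.* Then $\mathbb F\ne\mathbb C$, and $\mathcal C$ contains a nonzero skew-adjoint operator $J$. Where $S$ is present, we may take $J$ to commute or anticommute with it. Since $J^2$ is self-adjoint, we may normalise so that $J^2=-1$. Operators commuting with $J$ are complex matrices. The centraliser of $J$ in $\mathfrak m$ is the Lie triple system of $\mathfrak{sl}_n(\mathbb C)$ if $\mathfrak g=\mathfrak{sl}_n(\mathbb H)$, and otherwise that of the following algebra.

| $\mathfrak g$ | $JS=SJ$ | $JS=-SJ$ |
|---|---|---|
| $\mathfrak{so}(p,q)$ | $\mathfrak{su}(p/2,q/2)$ | $\mathfrak{so}_p(\mathbb C)$, $p=q$ |
| $\mathfrak{sp}(p,q)$ | $\mathfrak{su}(p,q)$ | $\mathfrak{sp}_p(\mathbb C)$, $p=q$ |
| $\mathfrak{so}^*(2n)$ | $\mathfrak{su}(a,n-a)$ | $\mathfrak{so}_n(\mathbb C)$ |

Both $\mathfrak{so}_k(\mathbb C)$ and $\mathfrak{su}(a,k-a)$ have $f\le7k/4-1$. On the other hand, $f(\mathfrak{so}(p,p))\ge2p-1$ and $f(\mathfrak{so}^*(2n))\ge2n-1$. The other comparisons are immediate from Table 1.

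*(iii) $\mathcal C$ is the centre of $\mathbb F$.* The centre of $\mathfrak l$ consists of traceless self-adjoint elements of $\mathcal C$, so $\mathfrak l$ is semisimple. Let $W=\mathbb C^w$ be the natural module of $\mathfrak g_{\mathbb C}$, so that $w=2n$ if $\mathbb F=\mathbb H$ and $w=n$ otherwise. The commutant of $\mathfrak l_{\mathbb C}$ on $W$ is $\mathbb C$, so $W$ is irreducible.

If $\mathfrak g_{\mathbb C}$ is orthogonal or symplectic, then $W$ is self-dual. Its $\mathfrak l_{\mathbb C}$-invariant bilinear form is unique up to scale, and $\mathfrak l\ne\mathfrak g$, so Lemma 5 applies to $\mathfrak l^*$. With Lemma 3 it gives the following.

- For $\mathfrak{so}(p,q)$ we have $w\ge5$, and $f(\mathfrak l)\le3w/4+1<w\le f(\mathfrak g)$.
- For $\mathfrak{so}^*(2n)$ we have $w\ge10$, and $f(\mathfrak l)\le3w/4+1<w-1\le f(\mathfrak g)$.
- For $\mathfrak{sp}(p,q)$ we have $f(\mathfrak l)\le2\rho(\mathfrak l)+r(\mathfrak l)\le w/2+2+p<w/2+3p-1=f(\mathfrak g)$.

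For $\mathfrak{su}(p,q)$ and $\mathfrak{sl}_n(\mathbb H)$ we have $f(\mathfrak g)>w$. So Lemma 5 gives (2) unless $\mathfrak l_{\mathbb C}$ is $\mathfrak{so}(W)$ or $\mathfrak{sp}(W)$. In that event we argue as follows.

- For $\mathfrak{su}(p,q)$, Lemma 3(b) gives $f(\mathfrak l)\le w+p-1<f(\mathfrak g)$.
- For $\mathfrak{sl}_n(\mathbb H)$ and $\mathfrak l_{\mathbb C}=\mathfrak{so}(W)$, Lemma 3(a) gives $f(\mathfrak l)\le2n+\lfloor n/2\rfloor-1<f(\mathfrak g)$.
- For $\mathfrak{sl}_n(\mathbb H)$ and $\mathfrak l_{\mathbb C}=\mathfrak{sp}(W)$, the bound $r(\mathfrak l)<n$ forces $\mathfrak l=\mathfrak{sp}(a,n-a)$. Then $f(\mathfrak l)\le n+3\lfloor n/2\rfloor-1<f(\mathfrak g)$.

*Step 5:* EVII *and* EIX. If $\rho(\mathfrak l)<\rho(\mathfrak g)$, then $\mathfrak l$ has at most one ideal FII. Lemma 3(b) then gives $e(\mathfrak l)\le r(\mathfrak g)-1$. So $f(\mathfrak l)\le12+2<15$ for EVII, and $f(\mathfrak l)\le14+3<18$ for EIX.

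If $\rho(\mathfrak l)=\rho(\mathfrak g)$, then the roots of $\mathfrak l_{\mathbb C}$ are roots of $\mathfrak g_{\mathbb C}$, so $\mathfrak l$ is simply laced. Now use Lemma 3(c) and $r(\mathfrak l)\le r(\mathfrak g)$. For EVII, $\mathfrak l$ has no ideal of positive excess. For EIX it has at most one, of excess $1$. Since $e(\mathfrak g)$ is $1$ and $2$ respectively, $e(\mathfrak l)<e(\mathfrak g)$, which is (2).

*Step 6:* EII *and* EVI. Here $r(\mathfrak l)\le4$. Suppose that $f(\mathfrak l)\ge f(\mathfrak g)$, so that $\lambda(\mathfrak l^*)\ge12$ or $14$ respectively. By Dynkin [4] (see also [3, §2]), the maximal closed connected subgroups of the compact groups have the following types.

- In $E_6$: $D_5T_1$, $A_5A_1$, $A_2^3$, with $\lambda=12$; and $F_4$, $C_4$, $A_2G_2$, $G_2$, $A_2$, with $\lambda\le11$.
- In $E_7$: $D_6A_1$, with $\lambda=16$; $A_7$, $A_5A_2$, $E_6T_1$, with $\lambda=14$; and $G_2C_3$, $F_4A_1$, $G_2A_1$, $A_1^2$, $A_2$, $A_1$, with $\lambda\le13$.

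The algebra $\mathfrak l^*$ lies in one of these. Unless that one is $D_6A_1$, (1) and Lemma 3(a) show that $\mathfrak l^*$ equals it and that $f=\lambda$ on every ideal of $\mathfrak l$. This equality fails for complex algebras. Among real forms of $A_1,A_2,A_5,A_7$ and $E_6$ it holds only for the split ones, and in type $D_5$ only for $\mathfrak{so}(4,6)$ and $\mathfrak{so}(5,5)$. The centre of $\mathfrak l$ lies in $\mathfrak m$, so in every case $r(\mathfrak l)\ge5$, a contradiction.

This leaves $\mathfrak g=$ EVI, with $\mathfrak l^*\subset\mathfrak{so}(12)+\mathfrak{su}(2)$ and $f(\mathfrak l)\ge14$. The compact dual of the sum of the ideals of positive excess embeds in $\mathfrak{so}(12)$, because it has no factor of rank one. By Lemma 3(c), each such ideal is G, $\mathfrak{sp}_3(\mathbb R)$, or $\mathfrak{so}(p,q)$ with $p+q\le12$. An ideal $\mathfrak{so}(4,q)$ would have $r=4$ and so be all of $\mathfrak l$, giving $f(\mathfrak l)\le13$. So the possible ideals of positive excess are:

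- $\mathfrak{sp}_3(\mathbb R)$, with $e=2$;
- G, and $\mathfrak{so}(2,q)$ or $\mathfrak{so}(3,q)$ of type $B$, each with $e=1$.

None of these is simply laced. Also $e(\mathfrak l)\le3$ by Lemma 3(b), so $\rho(\mathfrak l)$ is $6$ or $7$.

Suppose that $\rho(\mathfrak l)=6$, so that $e(\mathfrak l)\ge2$. If $\mathfrak{sp}_3(\mathbb R)$ is an ideal, then $\mathfrak{sp}(3)$ acts on $\mathbb R^{12}$ as on $\mathbb H^3$. Its centraliser in $\mathfrak{so}(12)+\mathfrak{su}(2)$ has rank $2$, so $\rho(\mathfrak l)\le5$, a contradiction. Otherwise $\mathfrak l$ is the sum of two ideals with $r=2$, each of type $B$ or $G_2$, whose complex ranks $a,b$ have sum $6$. An irreducible complex module on which both act nontrivially has dimension at least $16$. So they act on separate summands of $\mathbb R^{12}$. This requires at least $(2a+1)+(2b+1)=14$ dimensions, again a contradiction.

Suppose finally that $\rho(\mathfrak l)=7$. Then $\mathfrak l$ is simply laced and $e(\mathfrak l)\ge0$. Hence $\mathfrak l$ is semisimple and all its simple ideals have excess $0$. By the table of excesses, each is $\mathfrak{sl}_2(\mathbb R)$ or has $r\ge2$. The root system of $\mathfrak l^*$ has full rank in $D_6A_1$, so it is
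$$D_{k_1}\cdots D_{k_s}A_1,\qquad k_j\ge2,\quad \textstyle\sum_j k_j=6,$$
where $D_2=A_1^2$ and $D_3=A_3$. Each $D_{k_j}$ contributes at least $2$ to $r(\mathfrak l)$, so $2s+1\le4$ and $s=1$. Thus
$$\mathfrak l=\mathfrak{so}(p,12-p)+\mathfrak{sl}_2(\mathbb R),\qquad p\in\{2,3\}.$$

The orthogonal complement of $\mathfrak l$ in $\mathfrak g$ complexifies to $\mathbb C^{32}\otimes\mathbb C^2$. A suitable $x\in\mathfrak{sl}_2(\mathbb R)\cap\mathfrak m$ acts on it with eigenvalues $\pm1$, and $\sigma$ exchanges the two eigenspaces because $\sigma x=-x$. So the complement meets $\mathfrak m$ in dimension $32$. Since EVI has dimension $64$, we obtain
$$64=p(12-p)+2+32 .$$
This is false for $p=2$ and for $p=3$.

Steps 1–6 cover every noncompact simple algebra, so (2) holds in all cases. ∎

**Proof of Corollary 5.** For the spaces listed, Theorem 2 and the table in Step 3 show that every maximal submanifold is again of the listed form, with height smaller by exactly one. So all branches have the same length.

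Conversely, this property passes to totally geodesic submanifolds. It fails for the following three spaces.

- $S^2\times S^2$ has height $4$, and a branch of length $3$ through the diagonal.
- $SU(3)/SO(3)$ has height $4$, and a branch of length $3$ through its maximal $\mathbb RP^2$ [8].
- $\mathbb HP^2$ has height $5$, and a branch of length $4$ through $\mathbb CP^2$.

Every compact symmetric space not on the list contains one of these, up to coverings and scaling of the factors. Indeed, a space with two nonflat factors contains $S^2\times S^2$. A Grassmannian with $p\ge2$ contains the real Grassmannian $G(2,4)$, and hence $S^2\times S^2$. By the subalgebras in Lemma 4, so does every other irreducible space of rank at least two, except possibly those labelled $\mathfrak{sl}_3(\mathbb F)$ and EIV. These contain $SU(3)/SO(3)$. Finally, $\mathbb HP^n$ with $n\ge2$ and $\mathbb OP^2$ contain $\mathbb HP^2$. ∎

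## References

[1] M. Berger, Les espaces symétriques noncompacts, *Ann. Sci. École Norm. Sup.* 74 (1957), 85–177.

[2] J. Berndt and C. Olmos, The index conjecture for symmetric spaces, arXiv:2003.01393.

[3] T. C. Burness, M. W. Liebeck and A. Shalev, The length and depth of compact Lie groups, *Math. Z.* 294 (2020); arXiv:1805.09893.

[4] E. B. Dynkin, Semisimple subalgebras of semisimple Lie algebras, *Amer. Math. Soc. Transl.* (2) 6 (1957), 111–244.

[5] N. Hanson, Totally geodesic submanifolds in products of non-positively curved manifolds, arXiv:2604.01415.

[6] S. Helgason, *Differential Geometry, Lie Groups, and Symmetric Spaces*, Academic Press, 1978.

[7] O. Ikawa and H. Tasaki, Totally geodesic submanifolds of maximal rank in symmetric spaces, *Japan. J. Math.* 26 (2000), 1–29.

[8] S. Klein, Totally geodesic submanifolds of the exceptional Riemannian symmetric spaces of rank 2, *Osaka J. Math.* 47 (2010), 1077–1157. The lists for all irreducible spaces of rank two are collected in arXiv:0810.4413, §2.

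[9] S. Kobayashi and K. Nomizu, *Foundations of Differential Geometry* I, II, Interscience, 1963, 1969.

[10] A. Kollross, Polar actions on symmetric spaces, *J. Differential Geom.* 77 (2007); arXiv:math/0506312.

[11] A. Kollross and A. Rodríguez-Vázquez, Totally geodesic submanifolds in exceptional symmetric spaces, arXiv:2202.10775.

[12] S. R. Marsland, R. I. McLachlan and C. Curry, Principal symmetric space analysis, arXiv:1908.04553.

[13] A. Rodríguez-Vázquez, Totally geodesic submanifolds in products of rank one symmetric spaces, arXiv:2205.14720.

[14] D. Sercombe, The length and depth of real algebraic groups, arXiv:1811.06327.

[15] J. Vilms, Totally geodesic maps, *J. Differential Geom.* 4 (1970), 73–79.

[16] J. A. Wolf, Elliptic spaces in Grassmann manifolds, *Illinois J. Math.* 7 (1963), 447–462.
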